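# THE TOTAL WORK OF INEXACT INVERSE ITERATION: RANDOMIZED VERSUS DETERMINISTIC METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask how many inner steps are needed to compute the eigenvector of $Ax=\lambda Bx$ for a simple eigenvalue $\lambda_1$ of smallest modulus when the initial error $t_0$ is large. The inner solver is known only to reduce the residual by a factor $\iota$ per step, and exact inverse iteration is assumed to converge at a rate $\rho<1$. We show that if a random multiple of the inner residual is added to the next right-hand side, then inexact inverse iteration with a fixed threshold converges from every initial vector having a component along the eigenvector, at a rate as close to $\rho$ as desired. The pencil need not be Hermitian. The parameters depend on the two rates, a nonnormality constant and a rough estimate of $|\lambda_1|$, but not on $t_0$, and a fixed accuracy is reached in $O(\ln t_0)$ inner steps with any fixed probability below one. We then prove that randomization is necessary. In large dimension, the worst-case number of inner steps of the best deterministic method that uses the inner solver and products with $A$ and $B$ is $(1+o(1))\ln^2t_0/(2\ln\rho\,\ln\iota)$. The order $\ln^2t_0$ is necessary for Hermitian positive definite pencils as well.

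*AMS subject classification:* 65F15, 65F10, 65Y20.

*Key words:* Inverse iteration, inner-outer iterations, randomized algorithms, lower bounds.

## 1 Introduction.

Eigenvalue methods based on the shift-and-invert transformation solve a linear system at every step. For large problems these systems are solved iteratively, and the cost of the method is essentially the total number of inner iterations. Thresholds that preserve the convergence of inverse iteration were given in [11, 16] and by Golub and Ye [6]. It is also shown in [6] that, once the iteration has settled, each outer step needs only a bounded number of inner steps. In that regime an eigenvector costs about as much as the solution of one linear system.

Reaching that regime is more expensive. Let $t_0$ be the ratio of the unwanted to the wanted part of the initial vector; in dimension $n$ it is typically of order $\sqrt n$. An inner error of relative size $1/t_0$ can erase the wanted part, and the convergence theorem of [6] accordingly asks for an initial threshold of that order. About $\ln t_0$ systems are then solved with about $\ln t_0$ inner steps each. The same squared logarithm appears in the global bounds for symmetric problems of Garber et al. [4] and Ge et al. [5]. For relative gap $\delta$, target accuracy $\tau$ and large $t_0$, the bound of [5] amounts to

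$$O\Big(\frac1\delta\Big[\ln t_0\,\ln\frac{t_0}{\delta}+\ln\frac1\tau\,\ln\frac1\delta\Big]\Big) \tag{1.1}$$

inner steps. Acceleration improves the dependence on $\delta$ [2], but analyses of the perturbed power method, accelerated or not, ask for errors that are small relative to the wanted component [1, 8]. Inexact Lanczos and Arnoldi methods likewise use high accuracy in their first steps [7, 15].

Fixed thresholds are known to work from a good initial vector; see [3] for nonsymmetric pencils, [10] for definite pencils once the Rayleigh quotient is below $\lambda_2$, and [9] for a one-step analysis of the Jacobi–Davidson method. If the inner solver is a fixed linear operator, one can also view the iteration as an exact one for a nearby matrix, as is done for Fiedler vectors in [17]. That argument does not apply to nonlinear or varying solvers such as GMRES.

Here we determine whether an eigenvector can be computed from a poor initial vector at the cost of a bounded number of linear solves, given only a linearly convergent inner solver. The answer depends on whether the outer iteration may use random numbers.

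First, we add one term to the algorithm of [6]: the inner residual, multiplied by a random scalar, is carried into the next right-hand side. With a threshold independent of $t_0$, the resulting iteration converges globally at nearly the exact rate (Theorem 2.4). This holds for nonsymmetric pencils and arbitrary inner solvers, under the separation condition (2.3) and with a rough estimate of $|\lambda_1|$. For a fixed failure probability it replaces the factor $\ln(t_0/\delta)$ in (1.1) by $\ln(2/\delta)$ (Corollary 3.1).

Second, we prove that no deterministic method can do this (Theorem 3.3). The lower bound covers every deterministic method that sees the problem through the inner solver and products with $A$ and $B$, with up to $n/10$ such operations. It is a worst-case bound over pencils, solvers and initial vectors of a given quality. Inverse iteration with gradually relaxed thresholds attains it, including the leading constant. Thus, for general pencils, no deterministic Arnoldi or Jacobi–Davidson scheme in this model can improve the leading term.

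Carrying a known error into the next step is familiar as error feedback [18], and the fact that a random gain limits what a controller can cancel is the subject of [13]. We use a random gain to stop the inner solver from cancelling the wanted component. The lower bound uses a resisting oracle in the manner of [12], combined with a determinant that measures what the inner steps have revealed.

Section 2 contains the algorithm and its convergence analysis. Section 3 states the results on total work, and Section 4 proves the lower bound. Two examples and some remarks follow in Sections 5 and 6. Exact arithmetic is assumed throughout.

## 2 A randomized inexact inverse iteration.

Let $A,B\in\mathbb C^{n\times n}$, where $A$ is nonsingular and includes any shift. Residuals are measured in a norm $\|\cdot\|$ induced by an inner product. The main cases are the Euclidean norm and, for Hermitian positive definite $A$, the norm $\|r\|_{A^{-1}}=(r^*A^{-1}r)^{1/2}$, which is the energy norm of the error. An approximate solution of $Ad_k=r_k$ is accepted when

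$$\|q_k\|\le\epsilon\|r_k\|,\qquad q_k=Ad_k-r_k. \tag{2.1}$$

Let $c>0$, and let $\zeta_0,\zeta_1,\dots$ be independent complex random numbers with the planar Cauchy density

$$\frac1{2\pi}\,(1+|\zeta|^2)^{-3/2}. \tag{2.2}$$

Thus $\arg\zeta$ is uniform and $\Pr(|\zeta|>s)=(1+s^2)^{-1/2}$.

**Randomized Inexact Inverse Iteration:**

> Given $x_0$; set $b_0=Bx_0$.
> For $k=0,1,\dots$ until convergence
> $\quad$ $r_k=b_k-\alpha_kAx_k$, with $\alpha_k$ chosen to minimize $\|r_k\|$;
> $\quad$ solve $Ad_k=r_k$ approximately, subject to (2.1);
> $\quad$ $x_{k+1}=\alpha_kx_k+d_k$;
> $\quad$ draw $\zeta_k$ and set $b_{k+1}=Bx_{k+1}+c\,\zeta_kq_k$.
> End

REMARK 2.1. For $c=0$ this is the iteration of [6] with its relative residual criterion, except that the inner initial guess is scaled as in [5]. In the $A^{-1}$-norm, $\alpha_k=x_k^*b_k/x_k^*Ax_k$, so no solve is needed to find it. The pair $(x_k,b_k)$ may be rescaled at any time. The vector $d_k$ may depend in any way on the problem and on the past. We require only that $\zeta_k$ be independent of everything computed before it, including $d_k$.

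### 2.1 Convergence analysis.

Put $M=BA^{-1}$. If $Av_1=\lambda_1Bv_1$, then $Av_1$ is an eigenvector of $M$ for $1/\lambda_1$. We assume that this eigenvalue is simple, with spectral projector $P$ and $Q=I-P$, and that for some $\kappa\ge1$ and $0<\rho<1$,

$$\|P\|\le\kappa,\qquad\|(\lambda_1M)^jQ\|\le\kappa\rho^j\quad(j\ge0). \tag{2.3}$$

Such constants exist whenever $|\lambda_1|<|\lambda_2|\le\cdots$. For a diagonalizable pencil with $\lambda_2$ finite, one can take $\rho=|\lambda_1/\lambda_2|$ and let $\kappa$ be the condition number of an eigenvector basis of $M$. If $M$ is normal in the chosen inner product, then $\kappa=1$.

The error of a vector $x$ is measured by

$$t(x)=\frac{\|QAx\|}{\|PAx\|},\qquad t_k=t(x_k),$$

with $t(x)=\infty$ if $PAx=0$. Up to the conditioning of the eigenvectors, this is the measure used in [6]. For Hermitian $B$ and the $A^{-1}$-norm, it is the tangent of the angle between $x$ and $v_1$ in the energy inner product.

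Set $\omega=c|\lambda_1|$. For the analysis, multiply $M$ by $\lambda_1$, $x_k$ by $\lambda_1^k$, and $b_k,r_k,q_k$ by $\lambda_1^{k+1}$, and absorb the phase of $\lambda_1$ into $\zeta_k$. Then $MP=PM=P$, $b_0=MAx_0$, and

$$Ax_{k+1}=b_k+q_k,\qquad b_{k+1}=M(b_k+q_k)+\omega\zeta_kq_k. \tag{2.4}$$

We write $\mathbb E_k$ for expectation conditional on the history up to the formation of $r_k$. We need two properties of the distribution (2.2).

LEMMA 2.1. *For complex $a,b$, not both zero, and $0<\xi\le1$,*

$$\mathbb E\,\frac1{|a+b\zeta|}=\frac1{\sqrt{|a|^2+|b|^2}},\qquad \mathbb E\sqrt{1+\xi|\zeta|}\le\exp\Big(\frac\xi2\Big(3+\ln\frac1\xi\Big)\Big).$$

PROOF. The identity is trivial for $b=0$. Otherwise the density of $a+b\zeta$ is the Poisson kernel of the half-space $\mathbb C\times(0,\infty)$ at the point $(a,|b|)$. For $s_0>0$, the function $(z,s)\mapsto(|z|^2+(s+s_0)^2)^{-1/2}$ is bounded and harmonic there, and continuous up to the boundary. Hence

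$$\mathbb E\,(|a+b\zeta|^2+s_0^2)^{-1/2}=(|a|^2+(|b|+s_0)^2)^{-1/2}.$$

Letting $s_0\downarrow0$ gives the identity by monotone convergence. For the inequality,

$$\mathbb E\sqrt{1+\xi|\zeta|}=1+\frac\xi2\int_0^\infty\frac{ds}{\sqrt{1+\xi s}\,\sqrt{1+s^2}}.$$

The integral over $(0,1/\xi)$ is at most $\operatorname{arsinh}(1/\xi)\le1+\ln(1/\xi)$. The remainder is at most $\int_{1/\xi}^\infty\xi^{-1/2}s^{-3/2}ds=2$. □

The next lemma controls the wanted component. It makes no use of the size of $q_k$.

LEMMA 2.2. *If $t_0<\infty$, then almost surely $Pb_k\ne0$ for all $k$, and*

$$\mathbb E_k\,\|Pb_{k+1}\|^{-1}\le\gamma_1\|Pb_k\|^{-1},\qquad\gamma_1=\exp\big(1/(2\omega^2)\big).$$

PROOF. Let $v$ be a unit vector spanning the range of $P$, and write $Pb_k=\beta v$ and $Pq_k=\eta v$. By (2.4), $Pb_{k+1}=(\beta+\eta+\omega\zeta_k\eta)v$. The Cauchy–Schwarz inequality gives

$$|\beta|\le|\beta+\eta|+|\eta|\le\sqrt{1+\omega^{-2}}\,\sqrt{|\beta+\eta|^2+\omega^2|\eta|^2}.$$

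If $\beta\neq0$, condition on $q_k$ as well and apply Lemma 2.1 with $a=\beta+\eta$ and $b=\omega\eta$. This proves the bound, and hence $Pb_{k+1}\ne0$ almost surely. Since $Pb_0=PAx_0\neq0$, the lemma follows by induction. □

For the unwanted components we use the seminorm $|b|_*=\sup_{j\ge0}\rho^{-j}\|M^jQb\|$. By (2.3) and $(M-I)P=0$,

$$\|Qb\|\le|b|_*\le\kappa\min\{\|b\|,\|Qb\|\},\qquad|Mb|_*\le\rho|b|_*,\qquad\|(M-I)b\|\le2|b|_*. \tag{2.5}$$

Define $\nu_k=\max\{|b_k|_*,\ \rho\|r_k\|/2\}$.

LEMMA 2.3. *Let $\omega\ge1$ and $0<\xi=2\kappa\omega\epsilon/\rho^2\le1$. Then $\nu_0\le\rho\kappa\|QAx_0\|$ and*

$$\mathbb E_k\sqrt{\nu_{k+1}}\le\sqrt{\gamma_2\nu_k},\qquad\gamma_2=\rho\exp\big(\xi(4+\ln(1/\xi))\big).$$

PROOF. We have $|b_0|_*\le\rho|Ax_0|_*$. By the choice of $\alpha_0$, also $\|r_0\|\le\|(M-I)Ax_0\|\le2|Ax_0|_*$. This gives the bound on $\nu_0$. In the same way, (2.4) and (2.5) give

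$$|b_{k+1}|_*\le\rho|b_k|_*+\kappa(\rho+\omega|\zeta_k|)\|q_k\|,$$

$$\|r_{k+1}\|\le\|b_{k+1}-Ax_{k+1}\|\le2|b_k|_*+(2\kappa+\omega|\zeta_k|)\|q_k\|.$$

Therefore

$$\nu_{k+1}\le\rho\nu_k+\kappa(1+\omega|\zeta_k|)\|q_k\|. \tag{2.6}$$

Since $\|q_k\|\le2\epsilon\nu_k/\rho$ and $\omega\geq 1$, the right-hand side is at most $\rho\nu_k(1+\xi)(1+\xi|\zeta_k|)$. Take square roots and apply Lemma 2.1. □

THEOREM 2.4. *Assume (2.3) and $t_0<\infty$. Let $\omega=c|\lambda_1|\ge1$ and $0<\xi=2\kappa\omega\epsilon/\rho^2\le1$, and put*

$$\gamma=\rho\,\exp\Big(\frac1{2\omega^2}+\xi\Big(4+\ln\frac1\xi\Big)\Big).$$

*For every inner solver satisfying (2.1) and every $0<p<1$, with probability at least $1-p$,*

$$\min\{1,t_k\}\le40\,\kappa^2p^{-3}\,\gamma^k\,t_0\qquad\text{for all }k\ge0. \tag{2.7}$$

*If $\gamma<1$, then $\limsup t_k^{1/k}\le\gamma$ almost surely.*

PROOF. By Lemmas 2.2 and 2.3, the sequences $\gamma_1^{-k}\|Pb_k\|^{-1}$ and $(\gamma_2^{-k}\nu_k)^{1/2}$ are nonnegative supermartingales. By Ville's inequality [19], the probability that such a sequence ever exceeds $2/p$ times its initial value is at most $p/2$. Since $\gamma=\gamma_1\gamma_2$, with probability at least $1-p$,

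$$\theta_k:=\frac{\kappa\nu_k}{\rho\|Pb_k\|}\le8\kappa^2p^{-3}\gamma^kt_0\qquad\text{for all }k.$$

The vector $b_k-r_k$ is a multiple of $Ax_k$, and

$$\|Q(b_k-r_k)\|\le3\theta_k\|Pb_k\|,\qquad\|P(b_k-r_k)\|\ge(1-2\theta_k)\|Pb_k\|.$$

If $\theta_k\le1/5$, the multiple is nonzero and $t_k\le5\theta_k$. Thus $\min\{1,t_k\}\le5\theta_k$ in all cases, which is (2.7). The last statement follows because $p$ is arbitrary. □

Taking $\omega$ large and then $\epsilon$ small brings $\gamma$ as close to $\rho$ as desired. Neither choice involves $t_0$.

REMARK 2.2. The theorem remains true for stochastic inner solvers that satisfy only $\mathbb E_k\|q_k\|\le\epsilon\|r_k\|$. Indeed, (2.1) was used only after (2.6), and for fixed $\zeta_k$ the square root of the right-hand side of (2.6) is concave in $\|q_k\|$, so Jensen's inequality applies.

## 3 Analysis of the total work.

As in [6], we assume a linearly convergent inner solver. An *inner step* takes a vector $r$ and returns some $d$ with

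$$\|Ad-r\|\le\iota\|r\|, \tag{3.1}$$

where $0<\iota<1$ is fixed. Applying inner steps to successive residuals achieves (2.1) in $\lceil\ln\epsilon/\ln\iota\rceil$ steps. Given a bound $t\ge1$ on $t_0$, we count the inner steps needed to find $x$ with $t(x)\le\tau$, where $0<\tau<1$.

COROLLARY 3.1. *Assume (2.3), and suppose that a number $\ell$ with $\ell\le|\lambda_1|\le2\ell$ is known. Put $\delta=\min\{1/2,1-\rho\}$, $c=2/(\ell\sqrt\delta)$ and $\epsilon=\delta^2/(1200\kappa)$. With probability at least $1-p$, the randomized iteration reaches $t_k\le\tau$ within*

$$\Big\lceil\frac2\delta\ln\frac{40\kappa^2t}{p^3\tau}\Big\rceil\cdot\Big\lceil\frac{\ln(1200\kappa/\delta^2)}{\ln(1/\iota)}\Big\rceil$$

*inner steps.*

PROOF. Condition (2.3) holds with $1-\delta\ge1/2$ in place of $\rho$. We have $2\le\omega\sqrt\delta\le4$, so $1/(2\omega^2)\le\delta/8$ and $\xi\le\delta^{3/2}/37$. Since $\ln(1/\xi)\le3(\xi^{-1/3}-1)$,

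$$\xi(4+\ln(1/\xi))\le4\xi^{2/3}\le3\delta/8.$$

Thus $\gamma\le(1-\delta)e^{\delta/2}\le e^{-\delta/2}$, and (2.7) gives the result. □

The same solver is guaranteed to reduce the residual of one linear system by the factor $\tau/t$ in about $\ln(t/\tau)/\ln(1/\iota)$ steps. For fixed $\rho,\kappa,\iota,p$, the whole eigenvector computation therefore costs a bounded number of such solves.

We turn to deterministic methods. The following upper bound combines the perturbation argument of [6] with relaxed thresholds in the spirit of [7, 15].

PROPOSITION 3.2. *Fix $\rho,\kappa,\iota,\tau$. There is a choice of thresholds with which ordinary inexact inverse iteration reaches $t_k\le\tau$, for every problem satisfying (2.3) and $t_0\le t$, in at most*

$$\frac{\ln^2t}{2\ln\rho\,\ln\iota}+O(\ln t\,\ln\ln t)\qquad(t\to\infty)$$

*inner steps, with at most two matrix-vector products per inner step.*

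PROOF. Let $t\ge e^2$, $\gamma=\rho+(1-\rho)/\ln t$ and $T_k=\kappa t\gamma^k$. Compute $Ax_{k+1}=Bx_k+q_k$ with

$$\|q_k\|\le\epsilon_k\|Bx_k\|,\qquad\epsilon_k=\frac{(\gamma-\rho)T_k}{\kappa(1+T_k)^2}.$$

Normalize $\lambda_1=1$ as before and put $u_k=Ax_k$. We claim that $Pu_k\neq 0$ and $|u_k|_*\le T_k\|Pu_k\|$. This holds for $k=0$ by (2.5). If it holds for $k$, then $\|Mu_k\|\le(1+T_k)\|Pu_k\|$, so $\kappa\|q_k\|\le h\|Pu_k\|$ with $h=(\gamma-\rho)T_k/(1+T_k)<1$. Hence

$$\frac{|u_{k+1}|_*}{\|Pu_{k+1}\|}\le\frac{\rho T_k+h}{1-h}\le\gamma T_k,$$

where the last step uses $h(1+\gamma T_k)\le(\gamma-\rho)T_k$. This proves the claim, and so $t_k\le T_k$.

There are $O(\ln t)$ indices with $T_k>\tau$. For each, $\ln(1/\epsilon_k)\le|\ln T_k|+O(\ln\ln t)$. The sum of $|\ln T_k|$ over these indices is $\ln^2t/(2\ln(1/\rho))+O(\ln t)$. Summing $\lceil\ln\epsilon_k/\ln\iota\rceil$ completes the proof. □

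A *deterministic method* is given $x_0$ and the parameters $n,\rho,\iota,t$, and performs a sequence of *operations*. Each operation is a product with $A$, a product with $B$, or an inner step. The choice of operation, the vector to which it is applied, and the final output may be arbitrary functions of the data received so far. In particular, the vectors are not confined to any subspace. All other computation is free.

We consider two classes of problems, both of which satisfy (2.3) with $\kappa=1$.

* $\mathcal C_1(t)$: $B=I$, the norm is Euclidean, $|\lambda_1|=1$, (2.3) holds with $\kappa=1$, $\|A\|\|A^{-1}\|\le2/(\rho^2(1-\rho))$, and $t_0\le t$.
* $\mathcal C_2(t)$: $A$ and $B$ are Hermitian positive definite, the norm is the $A^{-1}$-norm, $1/2\le\lambda_1\le1$, $\lambda_2\ge1/\rho$, and $t_0\le t$.

THEOREM 3.3. *Let $0<\rho,\iota<1$ and $n\ge60$. Consider a deterministic method that performs at most $n/10$ operations, of which at most $N$ are inner steps. Say that it solves a class if its output satisfies $t(x)\le\sqrt{1-\rho}$ for every problem of dimension $n$ in the class and every map $r\mapsto d$ satisfying (3.1).*

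*(a) If the method solves $\mathcal C_1(t)$ and $m=\big\lfloor\ln\big((1-\rho)^2t/2\big)/\ln(1/\rho)\big\rfloor\ge1$, then*

$$N\ge\frac{m(m-1)\ln(1/\rho)-m\ln4}{2\ln(1/\iota)}=\frac{\ln^2t}{2\ln\rho\,\ln\iota}-O(\ln t).$$

*(b) There are positive constants $c_\rho$ and $t_\rho$, depending only on $\rho$, such that if the method solves $\mathcal C_2(t)$ with $t\ge t_\rho$, then*

$$N+1\ge c_\rho\,\frac{\ln^2t}{\ln(1/\iota)}.$$

The proof is given in Section 4. Together, the three results of this section give the following.

COROLLARY 3.4. *Fix $\rho,\iota,p\in(0,1)$ and $0<\tau\le\sqrt{1-\rho}$, and let $t\to\infty$ with $n/\ln^2t\to\infty$. Among deterministic methods with at most $n/10$ operations, the least worst-case number of inner steps needed to reach accuracy $\tau$ is*

$$(1+o(1))\,\frac{\ln^2t}{2\ln\rho\,\ln\iota}$$

*on $\mathcal C_1(t)$, and has exact order $\ln^2t$ on $\mathcal C_2(t)$. On every problem in either class, the randomized iteration needs $O(\ln t)$ inner steps with probability at least $1-p$.*

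Since Proposition 3.2 assumes only (2.3), the same asymptotic formula holds for the class of all pencils satisfying (2.3) in the Euclidean norm with any fixed $\kappa$.

## 4 Proof of the lower bound.

We answer the requests of the method before the problem has been fixed, using a model operator that lacks the wanted eigenvalue. Afterwards we insert that eigenvalue without changing any answer. The insertion is possible unless a certain determinant has become very small, and an inner step reduces this determinant by at most the factor $\iota^2$.

### 4.1 Subspaces of a shift.

Let $\mathcal H$ be a Hilbert space with orthonormal basis $e_{j,i}$ ($j\in\mathbb Z$, $i\ge0$), and let $Ue_{j,i}=e_{j+1,i}$. Let $\mathcal H_+$ be the closed span of the basis vectors with $j\ge0$, let $S$ be the restriction of $U$ to $\mathcal H_+$, and let $S^*$ be its adjoint in $\mathcal H_+$. Write $e_j=e_{j,0}$.

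We build a finite-dimensional space $\mathcal V\subset\mathcal H_+$, starting from $\operatorname{span}\{e_0\}$. With $\Pi$ the orthogonal projector onto the current $\mathcal V$, put

$$\mathcal W=\mathcal V+S\mathcal V,\qquad R=(I-\Pi)S|_{\mathcal V},\qquad D=\det(R^*R).$$

Initially $D=1$, and only the index $i=0$ is *used*. A *fresh vector* is $f=e_{0,i}$ with $i$ unused. The space $\mathcal V$ grows only by *adjoining* a vector $w+sf$, with $w\in\mathcal W$, $s>0$ and $f$ fresh. The index of $f$ then becomes used.

LEMMA 4.1. *At all times $S^*\mathcal V\subset\mathcal V$ and $\mathcal W=S\mathcal V+\operatorname{span}\{e_{0,i}:i\text{ used}\}$. Adjoining $w+sf$ multiplies $D$ by*

$$\frac{s^2}{s^2+\|(I-\Pi)w\|^2}. \tag{4.1}$$

PROOF. Suppose $S^*\mathcal V\subset\mathcal V$, so that $S^*\mathcal W\subset\mathcal V$. The new space is $\mathcal V'=\mathcal V\oplus\operatorname{span}\{b\}$, where $b$ is the unit vector along $(I-\Pi)w+sf$. Since $S^*f=0$, we have $S^*\mathcal V'\subset\mathcal V$. This proves the invariance. It also shows that $Sb\perp\mathcal V'$, while $Sb\perp S\mathcal V$ because $S$ is an isometry.

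If $E$ is an orthonormal basis of $\mathcal V$, then $D$ is the Gram determinant of $(E,SE)$. Appending $b$ multiplies it by $\operatorname{dist}(b,\mathcal W)^2$, which is (4.1). Appending $Sb$ then leaves it unchanged.

Finally, $f=((w+sf)-w)/s$ shows that every used $e_{0,i}$ lies in $\mathcal W$. Conversely, each $x\in\mathcal V$ is the sum of $SS^*x\in S\mathcal V$ and a combination of the used $e_{0,i}$. □

Inner steps are answered by the following rule. Suppose $z=z'+h$, where $h\in\mathcal W\ominus\mathcal V$ and $z'\perp h$. If $h=0$, put $u=z$. Otherwise take a fresh $f$, put

$$u=z'+(1-\iota^2)h+\iota\sqrt{1-\iota^2}\,\|h\|f, \tag{4.2}$$

and adjoin $u-z'$. Then $\|u-z\|=\iota\|h\|\le\iota\|z\|$, and the factor (4.1) equals $\iota^2$.

For $|a|<1$, define

$$\phi(a)=\sum_{j\ge0}a^je_j,\qquad g(a)=(I-\Pi)\phi(a).$$

LEMMA 4.2. *Let $0<\sigma<1$, and suppose that $\|g(a)\|\le\eta$ on the circle $|a|=\sigma$. If $m\ge1$ is an integer with $\eta\sigma^{-m}\le(1-\sigma)/2$, then $D\le4^m\sigma^{m(m-1)}$.*

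PROOF. Cauchy's estimate gives $\|(I-\Pi)e_j\|\le\eta\sigma^{-j}$. The sum of these bounds over $j<m$ is at most $1/2$. Hence all singular values of $Z=[\Pi e_0,\dots,\Pi e_{m-1}]$ are at least $1/2$. For $0\le j<m$,

$$\|R\Pi e_j\|\le\|(I-\Pi)e_{j+1}\|+\|(I-\Pi)e_j\|\le2\eta\sigma^{-j-1}\le\sigma^{m-1-j}.$$

Complete $Z$ to a basis of $\mathcal V$ by an orthonormal basis $Z'$ of $\mathcal V\ominus\operatorname{range}Z$. The Gram determinant of $(RZ,RZ')$ equals $D\det(Z^*Z)$. By Hadamard's inequality and $\|R\|\le1$, it is at most $\prod_{j<m}\sigma^{2(m-1-j)}=\sigma^{m(m-1)}$. Since $\det(Z^*Z)\ge4^{-m}$, the lemma follows. □

In both parts of the proof, $x_0\ne0$ is arbitrary. We append to the method one product of $A$ with its output, so that there are $K\le n/10+1$ operations. If a right-hand side is submitted twice, the earlier answer is repeated. On vectors never submitted, the solver is taken to be exact. The solver is therefore a fixed map $r\mapsto d$.

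### 4.2 Proof of Theorem 3.3(a).

Let $M_0=\rho U$. Let $\mathcal N$ be the closed span of the $e_{j,i}$ with $j<0$ and $i$ used, and put $\mathcal D=\mathcal N\oplus\mathcal V$. By Lemma 4.1,

$$\mathcal D\subset U\mathcal D=\mathcal N\oplus\mathcal W.$$

*The answers.* We maintain a finite-dimensional space $\mathcal Z\subset U\mathcal D$ and an isometry $Y:\mathcal Z\to\mathbb C^n$, starting with $Ye_1=x_0/\|x_0\|$. Products with $B=I$ need no attention.

Suppose the method submits $y$. If $y\notin Y\mathcal Z$, adjoin a fresh $f$ to $\mathcal V$, add it to $\mathcal Z$, and let $Yf$ be the normalized component of $y$ orthogonal to $Y\mathcal Z$. This leaves $D$ unchanged. Now $y=Yz$ with $z\in U\mathcal D$.

* A product with $A$ is answered by $Yu$, where $u=M_0^{-1}z\in\mathcal D$.
* An inner step is answered by $YM_0u$, where $u$ is given by the rule (4.2) with $z'$ the orthogonal projection of $z$ onto $\mathcal D$. Here $u$ lies in the updated $\mathcal D$.

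In each case the vector to which $Y$ is applied lies in $U\mathcal D$. We add it to $\mathcal Z$ and extend $Y$ isometrically.

At the end, $D\ge\iota^{2N}$. Let $\mathcal D_0\subset\mathcal D$ be spanned by $e_0$ and all the vectors $u$ above. Then $M_0\mathcal D_0\subset\mathcal Z$.

Put $\eta=1/((1-\rho)t)$. We show that the method fails on a problem in $\mathcal C_1(t)$ if $\|g(a)\|>\eta$ for some $|a|=\rho$. For a method that solves $\mathcal C_1(t)$, Lemma 4.2 then gives $\iota^{2N}\le4^m\rho^{m(m-1)}$, which is the asserted bound.

*The eigenvector.* Fix such an $a$ and put

$$g=g(a),\qquad\mu=\rho/a,\qquad\tilde v=(\bar\mu I-M_0^*)^{-1}g,\qquad v=\tilde v/\|\tilde v\|.$$

Then $|\mu|=1$ and $\|\tilde v\|\le\|g\|/(1-\rho)$. Since $g\perp\mathcal D$,

$$\langle M_0u,v\rangle=\mu\langle u,v\rangle\qquad(u\in\mathcal D). \tag{4.3}$$

Since $(\mu I-M_0)^{-1}e_0=\phi(a)/\mu$, we have $|\langle e_0,\tilde v\rangle|=\|g\|^2$. Therefore

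$$|\langle e_0,v\rangle|\ge(1-\rho)\|g\|>1/t. \tag{4.4}$$

Next, $U^{-1}\phi(a)=e_{-1}+a\phi(a)$ gives

$$\operatorname{dist}(g,U\mathcal D)=\operatorname{dist}(\phi(a),U\mathcal D)=\operatorname{dist}(a\phi(a),\mathcal D)=\rho\|g\|.$$

As $g=\bar\mu\tilde v-\rho U^{-1}\tilde v$ and $U\mathcal D$ is invariant under $U^{-1}$, the left-hand side is at most $2\operatorname{dist}(\tilde v,U\mathcal D)$. Hence

$$\operatorname{dist}(v,U\mathcal D)\ge\rho(1-\rho)/2. \tag{4.5}$$

*The matrix.* The space $\mathcal Z+\mathcal D_0+\operatorname{span}\{v\}$ has dimension at most $3K+3\le n$. Choose an $n$-dimensional space $\mathcal K$ containing it, and extend $Y$ to a unitary map $\mathcal K\to\mathbb C^n$. Let $Q_v=I-vv^*$. For $u\in\mathcal D_0$, (4.3) gives

$$\|Q_vM_0u\|^2=\rho^2\|u\|^2-|\langle u,v\rangle|^2\le\rho^2\|Q_vu\|^2, \tag{4.6}$$

and (4.5) gives $\|Q_vM_0u\|\ge\frac12\rho^2(1-\rho)\|Q_vu\|$.

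Thus $L:Q_vu\mapsto Q_vM_0u$ is a well-defined linear map on $Q_v\mathcal D_0$, with singular values in $[\rho^2(1-\rho)/2,\ \rho]$. Extend it to $\mathcal K\ominus v$ by mapping the orthogonal complement of its domain onto that of its range by $\rho$ times an isometry. Define

$$M_1=\mu vv^*+LQ_v,\qquad A=YM_1^{-1}Y^{-1}.$$

By (4.3), $M_1=M_0$ on $\mathcal D_0$. Hence every product was answered correctly. Every inner step returned $d$ with $\|Ad-y\|=\|u-z\|\le\iota\|y\|$.

The matrix $A$ has $\lambda_1=1/\mu$, satisfies (2.3) with $\kappa=1$, and obeys the required bound on its condition number. Since $Ax_0$ is a multiple of $Ye_0$, (4.4) gives $t_0\le t$. So the problem lies in $\mathcal C_1(t)$, and the method, being deterministic, produces on it the run constructed above.

Its output $x$ satisfies $Ax=Yu$ with $u\in\mathcal D_0$. The equality in (4.6) shows that $|\langle u,v\rangle|\le\rho\|u\|$. Therefore $t(x)\ge\sqrt{1-\rho^2}/\rho>\sqrt{1-\rho}$, and the method fails. □

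### 4.3 Proof of Theorem 3.3(b).

We now work in $\mathcal H_+$ with $M_0=\frac\rho4(2I+S+S^*)$. Then $M_0\mathcal V\subset\mathcal W$, and for $u\neq0$,

$$0<\langle M_0u,u\rangle=\tfrac\rho4\|u+Su\|^2\le\rho\|u\|^2.$$

*The answers.* We maintain injective linear maps $J:\mathcal V\to\mathbb C^n$ and $Y:\mathcal W\to\mathbb C^n$ with $Je_0=x_0$ and

$$\langle Ju,Yw\rangle=\langle u,w\rangle \tag{4.7}$$

for all $u,w$ in their domains. The inner product on the left is Euclidean.

Either map can be extended to one more vector, preserving injectivity and (4.7), provided that both domains then have dimension at most $n/2$. Indeed, (4.7) is a consistent linear system for the new image, because the other map is injective. Its solution set has dimension at least $n/2$, so it is not contained in the current range. We make such extensions whenever the spaces grow. Each operation below adjoins at most two vectors, so $\dim\mathcal W\le4K+2\le n/2$ throughout.

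Suppose a product with $y$ is requested. If $y\notin J\mathcal V$, choose $w\in\mathcal W$ with $\langle w,w'\rangle=\langle y,Yw'\rangle$ for all $w'\in\mathcal W$. Adjoin $w+sf$, with $s$ so large that (4.1) is at least $\iota^{2/n}$, and set $J(w+sf)=y$. This preserves (4.7) because $f$ is orthogonal to the old $\mathcal W$. Now $y=Ju$ with $u\in\mathcal V$. We answer $Yu$ for $Ay$, and $YM_0u$ for $By$.

Suppose an inner step for $r$ is requested. If $r\notin Y\mathcal W$, choose $w\in\mathcal V$ with $\langle u',w\rangle=\langle Ju',r\rangle$ for all $u'\in\mathcal V$. Set $Y(w+f)=r$ for a fresh $f$, and then adjoin $f$, which leaves $D$ unchanged. Now $r=Yz$ with $z\in\mathcal W$. Form $u$ by the rule (4.2) with $z'=\Pi z$, and answer $Ju$.

At the end, $D\ge\iota^{2N+2}$.

*The eigenvector.* For $0<a<1$, put $\mu(a)=\rho(1+a)^2/(4a)$. From $S^*\phi=a\phi$ and $S\phi=(\phi-e_0)/a$ we obtain

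$$(\mu(a)I-M_0)^{-1}e_0=\frac{4a}\rho\,\phi(a).$$

The condition $1\le\mu(a)\le2$ defines an interval $[a_1,a_2]\subset(0,1)$ that depends only on $\rho$. On it, $4a/\rho\ge1/2$.

Put $\eta=2/((1-\rho)t)$, and suppose that $\|g(a)\|>\eta$ for some $a\in[a_1,a_2]$. Write $g=g(a)$, $\mu=\mu(a)$, $\tilde v=(\mu I-M_0)^{-1}g$ and $v=\tilde v/\|\tilde v\|$. As in (4.4),

$$|\langle e_0,v\rangle|\ge(1-\rho)\|g\|/2>1/t.$$

Choose an $n$-dimensional space $\mathcal K\subset\mathcal H_+$ containing $\mathcal W$ and $v$, and let $M_1$ be the compression to $\mathcal K$ of

$$M_0+\frac{gg^*}{\langle\tilde v,g\rangle}.$$

The denominator is positive, so $M_1$ is positive definite. Also $M_1v=\mu v$, and $M_1=M_0$ on $\mathcal V$. The Rayleigh quotient of $M_1$ is at most $\rho$ on $\mathcal K\cap g^\perp$. By the minimax principle, all its eigenvalues other than $\mu$ lie in $(0,\rho]$.

*The pencil.* Extend $J$ to $\mathcal W$. By (4.7), $\mathbb C^n$ is the direct sum of $J\mathcal W$ and $(Y\mathcal W)^\perp$. Extend $J$ to a bijection $\mathcal K\to\mathbb C^n$ by mapping $\mathcal K\ominus\mathcal W$ onto $(Y\mathcal W)^\perp$. Then $(J^*)^{-1}$ extends $Y$, and we denote it by $Y$ again. Put

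$$A=YY^*,\qquad B=YM_1Y^*.$$

For $u\in\mathcal K$ we have $AJu=Yu$, $BJu=YM_1u$, $\|Yu\|_{A^{-1}}=\|u\|$ and $t(Ju)=\tan\angle(u,v)$. Hence all answers were valid, and the problem lies in $\mathcal C_2(t)$.

The output is $Ju$ with $u\in\mathcal V$, and

$$\mu|\langle u,v\rangle|^2\le\langle M_1u,u\rangle\le\rho\|u\|^2.$$

Thus $t(Ju)\ge\sqrt{(1-\rho)/\rho}>\sqrt{1-\rho}$, and the method fails.

*The count.* A method that solves $\mathcal C_2(t)$ must therefore end with $\|g\|\le\eta$ on $[a_1,a_2]$. Take $t$ large enough that $\eta\le1$. Fix $a_3\in(a_2,1)$ and let $\Omega=\{|a|<a_3\}\setminus[a_1,a_2]$. The function $\ln\|g\|$ is subharmonic, and $\|g\|\le C=1/(1-a_3)$ on $\overline\Omega$.

By the two-constants theorem [14], $\|g(a)\|\le\eta^{\vartheta(a)}C^{1-\vartheta(a)}$, where $\vartheta(a)$ is the harmonic measure of the slit in $\Omega$. On the circle $|a|=\sigma=a_1/2$ we have $\vartheta\ge\vartheta_0>0$, and so $\|g\|\le C\eta^{\vartheta_0}$ there. For large $t$, Lemma 4.2 gives

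$$\iota^{2N+2}\le4^m\sigma^{m(m-1)},\qquad m=\frac{\vartheta_0\ln t}{\ln(1/\sigma)}-O(1).$$

All constants depend only on $\rho$, and (b) follows by taking logarithms. □

## 5 Examples.

Both examples are worked by hand. The first shows that GMRES itself can erase the wanted component at any fixed threshold.

EXAMPLE 5.1. Let $0<\epsilon<1$, $B=I$, $A=\operatorname{diag}(\lambda,-2,3)$ with $1/2\le\lambda\le3/2$, and $x_0=(s^2,1,s)^T$ with $s>0$ small. We use the Euclidean norm and unpreconditioned GMRES with zero initial guess. Then $\alpha_0=-1/2+O(s^2)$ and $r_0=(0,0,5s/2)^T+O(s^2)$.

One GMRES step gives $d_0=\theta r_0$ with $\theta=1/3+O(s^2)$, and $\|q_0\|/\|r_0\|=O(s)$. So (2.1) is met when $s$ is small. The first entry of $x_1$ is

$$s^2(\alpha_0+\theta-\alpha_0\theta\lambda)=s^2\Big(\frac{\lambda-1}6+O(s^2)\Big),$$

uniformly in $\lambda$. By continuity it vanishes for some $\lambda=1+O(s^2)$.

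For this $\lambda$ and $c=0$, all later vectors have first entry zero, and the wanted eigenvector is never found. However, the first entry of $q_0$ is $-s^2$. For $c>0$, the first entry of $b_1$ is therefore $-c\zeta_0s^2$, and the component is restored.

EXAMPLE 5.2. Let $M$ be normal with $\rho=1/2$, and take $\omega=2$ and $\epsilon=10^{-3}$. Then $\xi=0.016$, and Theorem 2.4 gives $\gamma<0.65$. This rate holds in every dimension, for every inner solver satisfying (2.1), and for every initial vector with $t_0<\infty$.

## 6 Concluding remarks.

The observation of [6], that an eigenvector costs about as much as a linear solve, extends to the whole computation if the inner residual is fed back with a random multiplier. Without randomization it fails in the worst case: the total work is quadratic in $\ln t_0$, and for general pencils relaxed inverse iteration is optimal to leading order.

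The lower bound treats the inner solver as a black box, so it does not exclude gains from special structure such as linearity. It also lets the pencil depend on $x_0$. We have not shown that it persists when the pencil is fixed first and only the initial vector is random. The sharp constant is proved for methods that use no products with $A^*$ or $B^*$. For Hermitian positive definite pencils, where that restriction is void, we have determined the order but not the constant. It would also be useful to have a block version of Theorem 2.4 and an analysis in floating point arithmetic.
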